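# The Dynamic Price of Cognition and Replicator Equations in Acyclic Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The price of cognition compares two stationary distributions of toxic neurotransmitters and ignores the damage suffered while the equilibrium is being reached. We study the *dynamic price of cognition*, the time integral of the damage in excess of its equilibrium value along an orbit of the continuous-time replicator equation. Our networks are acyclic, with one input and one output. The damage functions are convex, strictly increasing, continuously differentiable and zero at the origin. The initial distribution is positive and memoryless, for example uniform.

On parallel networks and their series compositions, the dynamic price is at most the Rényi divergence of order ∞ of the equilibrium from the initial distribution. If the price of cognition is 1, it is also at least the relative entropy. Both bounds are sharp, and these are the only networks with an upper bound independent of the damage functions. The dynamic price is finite for all damage functions exactly on series-parallel networks. On every other network it can grow like $\log T$ up to time $T$, even with price of cognition 1. For fixed damage functions and initial distribution, faster growth is impossible.

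**Highlights** (under the assumptions above)

- From a uniform start on $m$ parallel links, the excess damage never adds up to more than $\log m$.
- Networks fall into three classes: uniformly bounded, finite but unbounded, and possibly infinite dynamic price.
- A series-parallel network with $3n+1$ links and price of cognition 1 can amplify an initial error by a factor of $2^n-2$.

## 1. Introduction

Neurons communicate across synapses, and some of the substances that cross a synapse also harm it. Bagdasaryan, Kalampakas and Saburov [1] model this as a congestion problem. One unit of a toxic substance is divided among parallel synaptic links, and each link suffers damage that increases with its load. Their *price of cognition* is the damage at the Wardrop equilibrium divided by the least possible damage. They consider a family of networks for which this ratio is 1, and they prove that a replicator equation leads every positive initial distribution to the optimum.

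In that family the final state cannot be improved. However, the synapses are exposed during the whole process, and every intermediate state is worse than the final one. We ask how much excess damage accumulates on the way.

For the networks of [1], the amount lies between two information divergences that do not involve the shape of the damage function. Once intermediate neurons are allowed, the answer depends on the wiring, and we determine for every acyclic network with one input and one output which of three behaviours occurs. In particular, an orbit can converge to the synapses optimum and still accumulate infinite excess damage. The results concern the mathematical model, and they apply equally to traffic networks, with latency in place of damage.

## 2. The Dynamic Price of Cognition Through Wardrop's Equilibria

A *network* $G$ is a finite acyclic directed multigraph with distinct nodes $v_{\rm in},v_{\rm out}$, in which every node and link lies on a *route*, that is, a directed path from $v_{\rm in}$ to $v_{\rm out}$. We write $E$ for the set of links, $e^-$ and $e^+$ for the tail and head of a link $e$, and $m$ for the number of routes.

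A network is *series-parallel* if it is built from single links by series and parallel compositions. A *bundle* consists of one or more internally disjoint paths between two nodes. A *chain* is a series composition of bundles. Thus parallel networks are chains, and chains are series-parallel.

A distribution $\mathbf x=(x_P)\in\mathbb S^{m-1}$ on the routes has *loads* $x_e=\sum_{P\ni e}x_P$ and $x_v=\sum_{P\ni v}x_P$. It is *memoryless* if
$$x_P=\prod_{e\in P}\frac{x_e}{x_{e^-}}\qquad\text{for all }P,$$
where the product is zero if one of the loads is zero. This means that each neuron divides what it receives without regard to its origin. We denote by $\mathcal M$ the set of positive memoryless distributions. For a parallel network, $\mathcal M=\operatorname{int}\mathbb S^{m-1}$.

We use three elementary facts.

**(F1)** Each unit flow is the load vector of exactly one memoryless distribution. This distribution depends smoothly on a positive flow. It depends continuously on an arbitrary flow, because $x_P\le\min_{e\in P}x_e$.

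**(F2)** A distribution lies in $\mathcal M$ if and only if $x_P$ is proportional to $\prod_{e\in P}w_e$ for some positive weights $w_e$. Indeed, if $N_v$ is the total weight of the paths from $v$ to $v_{\rm out}$, the splitting ratios are $w_eN_{e^+}/N_{e^-}$. In particular, the uniform distribution lies in $\mathcal M$.

**(F3)** Each link $f$ belongs to a set of links that every route meets exactly once, so that the loads on this set sum to 1. To see this, fix a topological order and take the links leaving the set of nodes up to and including $f^-$.

A family $\mathbf L=(\ell_e)_{e\in E}$ of damage functions is *admissible* if, as in [1], each $\ell_e$ is convex, strictly increasing and continuously differentiable on $[0,\infty)$, with $\ell_e(0)=0$. The damage of a route and the cumulative damage are
$$\ell_P(\mathbf x)=\sum_{e\in P}\ell_e(x_e),\qquad \mathbf{CD}(\mathbf x)=\sum_Px_P\ell_P(\mathbf x)=\sum_ex_e\ell_e(x_e).$$

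A distribution is an *equilibrium* if all its used routes have the least route damage, which we denote by $\lambda$. For admissible $\mathbf L$, equilibria exist and all have the same loads [2]. We write $\mathbf p$ for the memoryless distribution with these loads. Since $\mathbf{CD}(\mathbf p)=\lambda$, it is itself an equilibrium. The price of cognition is $\mathbf{PoC}=\lambda/\min\mathbf{CD}$.

The continuous-time replicator equation is
$$\dot x_P=x_P\big(\mathbf{CD}(\mathbf x)-\ell_P(\mathbf x)\big),\qquad \mathbf x(0)=\mathbf x^0\in\mathcal M.\tag{1}$$

**Definition 1 (Dynamic Price of Cognition).** Along the orbit of (1), put
$$W(T)=\int_0^T\big(\mathbf{CD}(\mathbf x(t))-\lambda\big)\,dt .$$
The *dynamic price of cognition* is $W(\infty)=\lim_{T\to\infty}W(T)$, when this limit exists.

If $\mathbf{PoC}=1$, then $W$ is nondecreasing and the limit exists in $[0,\infty]$. Multiplying all damage functions by one positive constant only rescales time, so $W(\infty)$ is a pure number. We compare it with the Rényi divergences
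$$D_1(\mathbf p\|\mathbf x)=\sum_Pp_P\log\frac{p_P}{x_P},\qquad D_\infty(\mathbf p\|\mathbf x)=\max_P\log\frac{p_P}{x_P}.$$

The oldest relative of $W$ is Haldane's cost of natural selection [4]. For constant fitnesses, the total loss incurred while the fittest type takes over is minus the logarithm of its initial frequency, whatever the strength of selection. Kimura [5] interpreted this cost as information (see also [6]). In our setting the fitnesses depend on the state.

Convergence of the replicator equation in routing games is known [7, 8], and so is the relative entropy identity that we use below [8]. The equation also has bounded regret [10]. Regret, however, compares the orbit with a fixed route under the congestion that the orbit itself creates, whereas $W$ compares it with the equilibrium. Passing from one comparison to the other in the manner of Blum, Even-Dar and Ligett [9] costs a square root and a bound on the slopes, and gives $W(T)=O(\sqrt T)$.

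The rate $1/t$ of entropic methods at boundary solutions is analysed by Azizian, Iutzeler, Malick and Mertikopoulos [11]. The same mechanism underlies our Proposition 3. Large average costs in networks with price of anarchy 1 were found in [12, 13], where large discrete steps destroy convergence. For admissible damage functions, all the orbits considered here converge.

On the static side, Roughgarden [14] showed, under mild conditions on the class of cost functions, that the worst price of anarchy already occurs on parallel links. Milchtaich [15] characterised series-parallel networks by the absence of Braess's paradox. These results suggest two questions, which to our knowledge have not been considered.

- On which networks does Haldane's principle survive, in the sense that $W$ has an upper bound independent of the damage functions?
- On which networks is the dynamic price at least always finite?

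## 3. Replicator Equations in Acyclic Neural Networks

The networks $\mathbf\Phi_m$ of [1] have $m$ parallel links with damages $\ell(x_k/p_k)$, where $\mathbf p$ is positive and $\ell$ is admissible. They satisfy $\mathbf{PoC}=1$ and $\lambda=\ell(1)$. The equation studied in [1] is the Euler scheme of (1),
$$x_k^{(n+1)}=x_k^{(n)}\Big[1+h\Big(\mathbf{CD}(\mathbf x^{(n)})-\ell\big(x_k^{(n)}/p_k\big)\Big)\Big],\tag{2}$$
where $h$ stands for their $-\varepsilon$. Let $\mu$ be the maximum of $(z\ell(z))'$ on $[0,1/\min_kp_k]$. By [1, Theorem 1], every positive orbit of (2) converges to $\mathbf p$ if $0<h<\min\{1,1/\mu\}$.

Our first result concerns these networks and, more generally, chains.

**Theorem 1.** *Let $G$ be a chain, let $\mathbf L$ be admissible, and let $\mathbf x^0\in\mathcal M$.*

*(i) For all $T\ge0$ we have $W(T)\le D_\infty(\mathbf p\|\mathbf x^0)$. In particular, $W(T)\le\log m$ if $\mathbf x^0$ is uniform.*

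*(ii) If $\mathbf{PoC}=1$, then $W(\infty)\ge D_1(\mathbf p\|\mathbf x^0)$.*

*(iii) Among the networks $\mathbf\Phi_m$ with given $\mathbf p$ and $\mathbf x^0$, the minimum of $W(\infty)$ is $D_1(\mathbf p\|\mathbf x^0)$ and the supremum is $D_\infty(\mathbf p\|\mathbf x^0)$.*

*(iv) For $\mathbf\Phi_m$ and $0<h<\min\{1,1/\mu\}$, the orbit of (2) starting at $\mathbf x^0$ satisfies*
$$D_1(\mathbf p\|\mathbf x^0)\le\sum_{n\ge0}\log\Big(1+h\big(\mathbf{CD}(\mathbf x^{(n)})-\lambda\big)\Big)\le D_\infty(\mathbf p\|\mathbf x^0).$$

The main result answers both questions of Section 2.

**Theorem 2.** *Let $G$ be a network and fix any $\mathbf x^0\in\mathcal M$.*

*(i) If $G$ is a chain, then $W(T)\le\log(1/\min_Px_P^0)$ for all $T$ and all admissible $\mathbf L$. Otherwise, for every $K$ there is an admissible $\mathbf L$ with $\mathbf{PoC}=1$ and $K<W(\infty)<\infty$.*

*(ii) If $G$ is series-parallel, then $W(\infty)$ exists and is finite for every admissible $\mathbf L$. Otherwise, there are admissible monomial damage functions with $\mathbf{PoC}=1$, and a constant $c>0$, such that $W(T)\ge c\log T$ for all large $T$.*

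*(iii) For every admissible $\mathbf L$ there is $C=C(G,\mathbf L,\mathbf x^0)$ such that $|W(T)|\le C\log(2+T)$ for all $T\ge0$.*

On a chain, an initial error $\max_P|\log(x_P^0/p_P)|\le\alpha$ costs at most $\alpha$. A single layer of intermediate neurons can amplify it exponentially.

**Theorem 3.** *For every $n\ge1$ and $\alpha>0$ there are a series-parallel network with $3n+1$ links and $2n+1$ routes, an admissible $\mathbf L$ with $\mathbf{PoC}=1$ and positive equilibrium $\mathbf p$, and $\mathbf x^0\in\mathcal M$, such that*
$$\max_P\Big|\log\frac{x_P^0}{p_P}\Big|\le\alpha\qquad\text{and}\qquad W(\infty)>(2^n-2)\,\alpha .$$

**Example.** Take the Wheatstone network with inner nodes $v,v'$. Put the damage $(2z)^2$ on the links $v_{\rm in}v$ and $v'v_{\rm out}$, the damage $2z$ on $v_{\rm in}v'$ and $vv_{\rm out}$, and the damage $z$ on the bridge $vv'$. From the uniform start, the two outer routes keep equal masses. The load $y$ of the bridge satisfies
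$$\dot y=-y^2(1-y)(4+y),\qquad \mathbf{CD}=2+y+5y^2+y^3 .$$
The orbit converges to the optimum $y=0$. But $y\sim1/(4t)$, so $W(T)\sim\frac14\log T$.

### 3.1. Lyapunov Functions

In this subsection we allow the damage functions to be nondecreasing instead of strictly increasing, and $\mathbf p$ is a given memoryless equilibrium. Along an orbit of (1) we write
$$\delta_e=x_e-p_e,\qquad u_e=\ell_e(x_e)-\ell_e(p_e),\qquad g_e(t)=\int_0^tu_e,\qquad g_P=\sum_{e\in P}g_e .$$
We also put $\sigma_P=\ell_P(\mathbf p)-\lambda\ge0$ and $H(t)=D_1(\mathbf p\|\mathbf x(t))$.

**Proposition 1.** *The orbit stays in $\mathcal M$, and*
$$x_P(t)=x_P^0\exp\big(W(t)-g_P(t)-\sigma_Pt\big),\tag{3}$$
$$-\dot H=\sum_e\delta_e\ell_e(x_e)=\sum_e\delta_eu_e+\sum_P\sigma_Px_P\ge0 .\tag{4}$$

*Proof.* Integrating (1) gives (3). It also shows that $x_P(t)$ is proportional to $x_P^0\prod_{e\in P}\exp(-\int_0^t\ell_e(x_e))$, so $\mathbf x(t)\in\mathcal M$ by (F2). Next,
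$$-\dot H=\sum_Pp_P(\mathbf{CD}-\ell_P)=\sum_e\delta_e\ell_e(x_e).$$
Since $\sum_e\delta_e\ell_e(p_e)=\sum_P\sigma_Px_P$ and $\delta_eu_e\ge0$, we obtain (4). ∎

**Proposition 2.** *Let $\mathbf p$ be positive.*

*(i) If $G$ is a chain, then $W(t)+D_\infty(\mathbf p\|\mathbf x(t))$ is nonincreasing. It is constant if, in addition, each $\ell_e$ vanishes on $[0,p_e]$.*

*(ii) If $\mathbf p$ minimises $\mathbf{CD}$, then $W(t)+H(t)$ is nondecreasing. It is constant if, in addition, each $\ell_e$ is linear.*

*Proof.* Since $\mathbf p$ is positive, all $\sigma_P$ vanish.

(i) On a chain, a memoryless distribution chooses its paths in different bundles independently. Hence $x_P/p_P$ is a product of ratios, one for each bundle. A route $P$ minimising $x_P/p_P$ takes the least ratio in every bundle, and that ratio is at most 1. So $x_e\le p_e$ for all $e\in P$, and $\ell_P(\mathbf x)\le\lambda$.

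The function $-D_\infty(\mathbf p\|\mathbf x(t))=\min_P\log(x_P/p_P)$ is Lipschitz in $t$. Wherever it is differentiable, its derivative equals $\mathbf{CD}-\ell_P$ for a minimising route $P$. This is at least $\mathbf{CD}-\lambda=\dot W$. Under the additional assumption we have $\ell_P=\lambda=0$, so equality holds.

(ii) The equilibrium condition and the first-order condition at the interior minimum give
$$\sum_e\ell_e(p_e)\delta_e=0,\qquad\sum_e\big(\ell_e(p_e)+p_e\ell_e'(p_e)\big)\delta_e=0 .$$
The first identity shows that $\dot W=\sum_ex_eu_e$. By (4) and convexity,
$$\dot W+\dot H=\sum_ep_eu_e\ge\sum_ep_e\ell_e'(p_e)\delta_e=0,$$
with equality for linear functions. ∎

### 3.2. Asymptotic Behaviour

From now on, $c$ and $C$ are positive constants that may depend on $G,\mathbf L,\mathbf x^0$, but not on time. Their values may change from line to line.

**Proposition 3.** *Let $\mathbf L$ be admissible and put $r(t)=\sum_e|\delta_e(t)|$. Then $\mathbf x(t)\to\mathbf p$, and*
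$$\int_0^\infty r^2<\infty,\qquad\int_0^Tr\le C\log(2+T).$$
*If $\mathbf p$ is positive, then $\int_0^\infty r<\infty$. On a series-parallel network, $\mathbf p$ is always positive.*

*Proof.* Let $S=\{e:p_e>0\}$. For $e\in S$, the secant slopes of $\ell_e$ based at $p_e$ are at least $\ell_e(p_e)/p_e>0$. Thus $\delta_eu_e\ge c\,\delta_e^2$. Outside $S$ we have $\delta_f\ge0$, and (F3) gives $\delta_f\le\sum_{e\in S}|\delta_e|$. Therefore (4) yields
$$-\dot H\ge c\,r^2,\tag{5}$$
and $r^2$ is integrable.

Since both distributions are memoryless,
$$H=\sum_{e\in S}p_e\log\frac{p_e\,x_{e^-}}{p_{e^-}\,x_e}.$$
This is a smooth function of the loads near those of $\mathbf p$, and it vanishes at $\mathbf p$. So $H\le Cr$ when $r$ is small. As $H\le H(0)$, the same bound holds at all times with a larger $C$.

Now (5) gives $\dot H\le-cH^2$, hence $H(t)\le C/t$. Pinsker's inequality shows that $\mathbf x(t)\to\mathbf p$. By Cauchy–Schwarz and (5),
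$$\int_T^{2T}r\le\Big(T\int_T^\infty r^2\Big)^{1/2}\le C\big(TH(T)\big)^{1/2}\le C .$$
Summing over dyadic intervals gives the logarithmic bound.

If $\mathbf p$ is positive, the orbit stays away from the boundary. By (F1),
$$H\le\sum_P\frac{(x_P-p_P)^2}{x_P}\le Cr^2 .$$
Then $H$ decays exponentially by (5). So does $r$, because $r\le C\sqrt H$ by Pinsker's inequality.

Finally, let $G$ be series-parallel. Suppose that a parallel composition inside $G$ carries positive equilibrium flow and one of its two parts carries none. The paths of the empty part have damage zero, while the used paths of the other part have positive damage. This contradicts the equilibrium condition. In a series composition, both parts carry the whole flow. Descending through the decomposition of $G$, we find that all loads are positive. ∎

### 3.3. Separation of Time Scales

For $\mathbf p,\mathbf x^0\in\mathcal M$, let $W^*(\mathbf p,\mathbf x^0)\in[0,\infty]$ be the supremum of $W(\infty)$ over all admissible $\mathbf L$ with equilibrium $\mathbf p$ and $\mathbf{PoC}=1$.

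To bound $W^*$ from below, we let groups of links react to overload at very different speeds. The orbit then resembles a one-sided form of iterative proportional fitting [18], in which the groups are switched on one after another. The damage functions themselves do not depend on time.

**Proposition 4.** *Let $\mathbf p,\mathbf x^0\in\mathcal M$ and $\emptyset=E_0\subset E_1\subset\dots\subset E_k=E$. There are distributions $\mathbf x^1,\dots,\mathbf x^k$ and numbers*
$$1\ge Z^1\ge\dots\ge Z^k\ge\exp\big(-W^*(\mathbf p,\mathbf x^0)\big),\qquad 1\ge w_e^1\ge\dots\ge w_e^k\ge0\quad(e\in E),$$
*such that $\mathbf x^k=\mathbf p$ and, at every stage $j$:*

*(a) $Z^jx_P^j=x_P^0\prod_{e\in P}w_e^j$ for all routes $P$;*

*(b) $x_e^j\le p_e$ for $e\in E_j$;*

*(c) $w_e^j=1$ for $e\notin E_j$.*

*Proof.* For $\kappa\in[0,\infty)^E$, consider the threshold functions
$$\ell_e(z)=\kappa_e(z-p_e)_+^2 .$$
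Then $\mathbf p$ is an equilibrium with $\lambda=0$ and all $\sigma_P=0$. The functions $W$ and $g_e$ are nondecreasing, and $g_e\equiv0$ when $\kappa_e=0$. By (4),
$$\int_0^\infty\sum_e\kappa_e(x_e-p_e)_+^3\,dt\le H(0).\tag{6}$$

We first show that $W(t)\le W^*(\mathbf p,\mathbf x^0)$ for these functions. Choose a numbering $\pi$ of the nodes with $\tau_e=\pi(e^+)-\pi(e^-)>0$ for every link. For $s>0$, the functions $\ell_e(z)+s\tau_ez/p_e$ are admissible.

At $p_e$, the perturbed damage is $s\tau_e$, and the derivative of load times damage is $2s\tau_e$. Each of these has the same sum along all routes. Hence $\mathbf p$ is the equilibrium of the perturbed family and minimises its convex cumulative damage. The perturbed $W(t)$ is therefore at most $W^*$. Letting $s\to0$ with $t$ fixed proves the claim, by continuous dependence of solutions on parameters.

Now fix $\eta>0$. We construct $\kappa$ and times $0=t_0<t_1<\dots<t_k$ such that, for every $j\ge1$,
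$$x_e(t_j)<p_e+\eta\quad(e\in E_j),\qquad g_e(t_j)<\eta\quad(e\notin E_j).\tag{7}$$
Start from $\kappa=0$. Suppose that $\kappa$ is positive exactly on $E_{j-1}$ and that (7) holds at $t_1,\dots,t_{j-1}$. Give $\kappa$ positive values on $E_j\setminus E_{j-1}$, so small that these finitely many strict inequalities persist. By (6), the new orbit satisfies the first part of (7) at some time $t_j>t_{j-1}$. The second part holds because $g_e\equiv0$ outside $E_j$. This completes the induction.

For the final $\kappa$, put
$$\mathbf x^j=\mathbf x(t_j),\qquad Z^j=\exp(-W(t_j)),\qquad w_e^j=\exp(-g_e(t_j)).$$
These satisfy the two chains of inequalities in the statement, and they satisfy (a) by (3). They lie in a compact set. Passing to a subsequential limit as $\eta\to0$, we also obtain (b) and (c).

At the last stage, (b) and (F3) force $x_e^k=p_e$ for every link. By (F1), the limit $\mathbf x^k$ is memoryless and therefore equals $\mathbf p$. ∎

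We also need a graph-theoretic fact. It is a variant of the classical description of series-parallel networks by reductions [16, 17]. Call a node *branching* if it has at least two incoming or at least two outgoing links.

**Proposition 5.** *If $G$ is not series-parallel, it contains a subnetwork $B$ with input $v$ and output $v'$, attached to the rest of $G$ only at these two nodes, such that:*

*(i) every directed path from $v$ to $v'$ lies in $B$;*

*(ii) deleting the links and inner nodes of $B$ leaves a network $G-B$ from $v_{\rm in}$ to $v_{\rm out}$.*

*Proof.* Merge parallel links and suppress nonbranching inner nodes for as long as possible. Each link of the resulting network $G'$ stands for a series-parallel subnetwork of $G$. Hence $G'$ is not a single link. It has no parallel links, and all its inner nodes are branching.

Some node of $G'$ has two incoming links, since otherwise $G'$ would be a path. Let $v'$ be the first such node in a topological order, and let $v$ be its last in-neighbour. Then the link $vv'$ is the only path from $v$ to $v'$.

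As $v'$ has two distinct in-neighbours, $v\ne v_{\rm in}$. So $v$ has exactly one incoming link and at least two outgoing links. After deleting $vv'$, every node other than $v_{\rm in}$ still has an incoming link, and every node other than $v_{\rm out}$ still has an outgoing link. Thus everything that remains lies on a route. Take $B$ to be the subnetwork represented by $vv'$. ∎

### 3.4. The Proof of Theorem 1

By Proposition 3, $\mathbf p$ is positive and $\mathbf x(t)\to\mathbf p$. Parts (i) and (ii) now follow from Proposition 2, since $D_\infty\ge0$ and $H(t)\to0$.

(iii) For $\ell(z)=z$, Proposition 2(ii) gives $W(\infty)=D_1(\mathbf p\|\mathbf x^0)$.

Next take $\ell(z)=sz+(z-1)_+^2$. For $s=0$, inequality (6) shows that $\mathbf x(t)\to\mathbf p$ along a sequence of times. Proposition 2(i) then gives $\sup_TW(T)=D_\infty(\mathbf p\|\mathbf x^0)$. For $s>0$, the function $\ell$ is admissible and $W(\infty)\ge W(T)$. Since $W(T)$ is continuous in $s$, the supremum is as claimed.

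(iv) Consider one step $\mathbf x\mapsto\mathbf x'$ of (2). Put $z_k=x_k/p_k$ and $\Delta=\mathbf{CD}(\mathbf x)-\ell(1)\ge0$. The growth factors are positive, because $h\ell(z_k)\le h\mu<1$. Jensen's inequality, applied to $\log$ and then to $\ell$, gives
$$D_1(\mathbf p\|\mathbf x)-D_1(\mathbf p\|\mathbf x')=\sum_kp_k\log\big(1+h\,\mathbf{CD}(\mathbf x)-h\ell(z_k)\big)\le\log(1+h\Delta).$$

The map $z\mapsto z\big(1+h\,\mathbf{CD}(\mathbf x)-h\ell(z)\big)$ is increasing on $[0,1/\min_kp_k]$. This is the order preservation observed in [1]. With $\rho=\min_kz_k\le1$, we get
$$\min_k\frac{x_k'}{p_k}=\rho\big(1+h\,\mathbf{CD}(\mathbf x)-h\ell(\rho)\big)\ge\rho\,(1+h\Delta).$$
That is, $\log(1+h\Delta)\le D_\infty(\mathbf p\|\mathbf x)-D_\infty(\mathbf p\|\mathbf x')$. Summing both estimates along the orbit, which converges to $\mathbf p$, proves (iv). ∎

### 3.5. The Proof of Theorem 2

The first assertion of (i) follows from Theorem 1(i). Since $|\mathbf{CD}(\mathbf x)-\lambda|\le Cr$, Proposition 3 gives (iii) and the first assertion of (ii). It remains to carry out the two constructions.

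**(i) Networks that are not chains.** The idea is to suppress one route twice, by two different links, although once would have been enough. Restoring that route is then costly.

If every branching node lies on every route, then the nodes common to all routes cut $G$ into bundles, and $G$ is a chain. Hence there are a branching node $v$ and a route $R$ that avoids $v$.

Follow any route through $v$ backwards and forwards until it first meets $R$. This gives a path $\Gamma$ through $v$ that meets $R$ only at its ends. By acyclicity, these ends occur on $R$ in the same order. Thus $R\cup\Gamma$ contains exactly one route $P$ besides $R$.

Since $v$ is branching, we can name the two links of $\Gamma$ at $v$ as $a$ and $b$ so that some route $Q$ contains $a$ but not $b$. Indeed, if $v$ has two outgoing links, let $a$ be the link of $\Gamma$ entering $v$. Otherwise let $a$ be the link of $\Gamma$ leaving $v$. Neither $a$ nor $b$ lies on $R$.

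Let $0<\theta<1$. The distribution with mass $\theta$ on $P$ and $1-\theta$ on $R$ is memoryless, and its loads on $a$ and $b$ equal $\theta$. Perturbing its flow to a positive one and using (F1), we find $\mathbf p\in\mathcal M$ with
$$p_ap_b/p_P<2\theta .$$

Apply Proposition 4 with $E_1=\{b\}$, $E_2=\{a,b\}$ and $E_3=E$. The first two stages give
$$x_P^0w_b^1=Z^1x_P^1\le p_b,\qquad x_Q^0w_a^2=Z^2x_Q^2\le p_a .$$
The weights never increase, so the last stage gives
$$Z^3p_P\le x_P^0\,w_b^1\,w_a^2\le\frac{p_ap_b}{x_Q^0}.$$
Consequently $W^*(\mathbf p,\mathbf x^0)\ge\log\big(x_Q^0/(2\theta)\big)$, which exceeds $K$ for small $\theta$. So some admissible $\mathbf L$ with equilibrium $\mathbf p$ and $\mathbf{PoC}=1$ has $W(\infty)>K$. This value is finite by Proposition 3, because $\mathbf p$ is positive.

**(ii) Networks that are not series-parallel.** Take $B,v,v'$ from Proposition 5. In $G-B$, neither of $v,v'$ can be reached from the other. So no directed cycle is created by identifying them, or by adding a link from $v'$ to $v$. Hence there are integer-valued functions $\pi,\pi'$ on the nodes of $G-B$, both strictly increasing along its links, with
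$$\pi(v)=\pi(v'),\qquad\gamma:=\pi'(v)-\pi'(v')>0 .$$
Let $\tau_e$ and $\tau_e'$ be their increments along $e$. After multiplying $\pi'$ by a positive integer, we may assume that each $k_e=\tau_e'/\tau_e$ is a positive integer.

Let $\mathbf p$ be any positive memoryless distribution on $G-B$, extended by zero to $G$. Define
$$\ell_e(z)=\tau_e\,(z/p_e)^{k_e}\quad(e\notin B),\qquad\ell_e(z)=z\quad(e\in B).$$
At $\mathbf p$, every route of $G$ has damage $\pi(v_{\rm out})-\pi(v_{\rm in})$. Thus $\mathbf p$ is the equilibrium and all $\sigma_P$ vanish.

The derivative of $z\ell_e(z)$ at $p_e$ is $\tau_e+\tau_e'$ outside $B$ and zero on $B$. Its sum is the same along all routes avoiding $B$, and it is larger by $\gamma$ along routes through $B$. If $y$ denotes the total mass of the routes through $B$, convexity gives
$$\mathbf{CD}(\mathbf x)-\lambda\ge\gamma y .\tag{8}$$
In particular, $\mathbf{PoC}=1$ and $W\ge0$.

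We claim that
$$|g_e(T)|\le C\big(1+W(T)\big)\qquad\text{for all }e\text{ and }T.\tag{9}$$
Put $I_e(T)=\int_0^T\delta_e$. The damage functions are polynomials and $r^2$ is integrable, so
$$g_e(T)=\ell_e'(p_e)I_e(T)+O(1).\tag{10}$$
For $e\in B$ we have $0\le\delta_e\le y$, so (8) gives $0\le I_e\le W/\gamma$. For a route $R$ avoiding $B$ we have $x_R(T)\to p_R>0$, so (3) and (10) give
$$\sum_{e\in R}\ell_e'(p_e)I_e=W+O(1).$$

The vector $(I_e)$ lies in the span $V\subset\mathbb R^E$ of the incidence vectors of routes. In view of (10), claim (9) follows once we know that the linear map
$$V\ni J\longmapsto\Big((J_e)_{e\in B},\ \Big(\sum_{e\in R}\ell_e'(p_e)J_e\Big)_{R\text{ avoiding }B}\Big)$$
is injective.

Let $J$ lie in its kernel. Then $J$ is a signed flow on $G-B$. Adding a large multiple of the loads of $\mathbf p$ makes it nonnegative, so path decomposition gives $J=\sum_R\xi_R\mathbf 1_R$ with real $\xi_R$ and routes $R$ avoiding $B$. Therefore
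$$\sum_e\ell_e'(p_e)J_e^2=\sum_R\xi_R\sum_{e\in R}\ell_e'(p_e)J_e=0 .$$
All $\ell_e'(p_e)$ are positive, so $J=0$. This proves (9).

Finally, fix a route $P$ through $B$. By (8), (3) and (9),
$$\dot W\ge\gamma x_P=\gamma x_P^0\exp(W-g_P)\ge c\exp(-CW).$$
Integrating gives $W(T)\ge C^{-1}\log(1+cCT)$, as required. ∎

The monomials in (ii) cannot all have the same degree. For the family of Dafermos and Sparrow [3], with common degree $k$, convexity and (4) give
$$\mathbf{CD}(\mathbf x)-\lambda\le(k+1)\sum_e\delta_e\ell_e(x_e)=-(k+1)\dot H .$$
For that family, $W(\infty)\le(k+1)D_1(\mathbf p\|\mathbf x^0)$ on every network.

### 3.6. The Proof of Theorem 3

Join $v_{\rm in}$ to $v_{\rm out}$ by a link $f$. For $i=1,\dots,n$, add a node $v_i$, a link $a_i$ from $v_{\rm in}$ to $v_i$, and two links $b_i,b_i'$ from $v_i$ to $v_{\rm out}$. This network is series-parallel and has the stated size. Each route is determined by its last link, so every positive distribution is memoryless by (F2).

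Choose $\beta\in(0,\alpha)$ with $(2^n-1)\beta>(2^n-2)\alpha$. Then choose $\gamma>0$ with
$$(1+\gamma)\exp(-\alpha)+\gamma\le\exp(-\beta).$$
Put $y_i=\exp(-(2^i-1)\beta)$, so that $y_0=1$ and $y_i=\exp(-\beta)\,y_{i-1}^2$.

Choose a positive $\mathbf p$ with $p_{b_i}=\gamma\,p_{b_i'}$, and with $p_{a_i}$ decreasing so fast that
$$\exp(\alpha)\sum_{l>i}p_{a_l}\le\gamma\,y_{i-1}^2\,p_{b_i}\qquad(1\le i\le n).\tag{11}$$
Let $x_P^0=\exp(\alpha)\,p_P$ on all routes other than $f$, and put the remaining mass on $f$. The conditions on $\mathbf p$ are preserved when all masses off $f$ are multiplied by a common small factor. So we may assume that $\exp(-\alpha)\,p_f\le x_f^0\le p_f$. The initial error is then at most $\alpha$.

Apply Proposition 4, switching on one link at a time in the order
$$f,\quad b_1,a_1,b_1',\quad b_2,a_2,b_2',\quad\dots,\quad b_n,a_n,b_n' .$$
Let $\zeta_i$ be the value of $Z$ at the stage of $b_i'$, and put $\zeta_0=1$. We prove by induction that $\zeta_i\le y_i$. Assume $\zeta_{i-1}\le y_{i-1}$. We omit the stage indices, noting that an upper bound on a weight remains valid at all later stages.

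At the stage of $b_i$ we have $w_{a_i}=1$, so
$$x_{b_i}^0w_{b_i}\le y_{i-1}\,p_{b_i}.$$
At the stage of $a_i$ we have $w_{b_i'}=1$, so $x_{b_i'}^0w_{a_i}\le y_{i-1}\,p_{a_i}$. This means that
$$w_{a_i}\le(1+\gamma)\exp(-\alpha)\,y_{i-1}.$$

At the stage of $b_i'$, none of the routes ending in $f$, $b_l$ or $b_l'$ with $l\le i$ has more than its equilibrium mass. The total mass is 1, so $p_{b_i}\le x_{b_i}+\sum_{l>i}x_{a_l}$. Multiply this by $\zeta_i$. Using Proposition 4(a), (c), the two bounds above, and (11), we get
$$\zeta_i\,p_{b_i}\le x_{b_i}^0w_{b_i}w_{a_i}+\sum_{l>i}x_{a_l}^0\le\big((1+\gamma)\exp(-\alpha)+\gamma\big)\,y_{i-1}^2\,p_{b_i}\le y_i\,p_{b_i}.$$
This completes the induction.

It follows that $W^*(\mathbf p,\mathbf x^0)\ge(2^n-1)\beta>(2^n-2)\alpha$. The definition of $W^*$ provides the required $\mathbf L$. ∎

## 4. Conclusion

We have measured the damage that the replicator equation causes on its way to equilibrium. For admissible damage functions and a positive memoryless start, the worst case is determined by the wiring. The following classification also holds within the class of networks with price of cognition 1.

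| Network | Accumulated excess damage |
|---|---|
| Chain | at most $D_\infty(\mathbf p\Vert\mathbf x^0)$, hence at most $\log m$ from a uniform start |
| Series-parallel, not a chain | always finite, but unbounded over the damage functions |
| Not series-parallel | can grow like $\log T$, and never faster |

Thus the parallel networks of [1], together with their subdivisions and series compositions, are exactly the networks on which the cost of reaching equilibrium is bounded by the initial distribution alone.

Two questions remain. We have treated discrete time only for the networks $\mathbf\Phi_m$, and a fixed-step version of Theorem 2 would be of interest. We also do not know whether, for positive $\mathbf p$, one always has $W(\infty)\le C_G\max_P|\log(x_P^0/p_P)|$ with $C_G$ depending only on the network. By Theorem 3, such constants would have to grow at least exponentially with the number of links in the worst case.
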